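# GAPS AND HORIZONS IN INTERMITTENT ESTIMATION FOR FINITARILY MARKOVIAN PROCESSES WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

A universal scheme for finitarily Markovian processes with exponential tails has to skip some time instants. We determine how many consecutive instants it has to skip, and how far ahead it can forecast when it gives an estimate. Suppose that the alphabet has $A$ letters and that the tail of the look back time decays geometrically with some ratio below $R$. Put $\sigma=\ln(1/R)/\ln(A/R)$ and let $0<\gamma<1$. The conditional distribution of the next $t^\kappa$ outputs can be estimated consistently in variation distance, with gaps of at most $t^\gamma$ between estimates, if and only if $\gamma-\kappa\ge 1-\sigma$. We also find the exact condition when a polynomial rate of convergence is required. Deterministic times turn out to be optimal.

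*Keywords:* intermittent estimation, memory words, forecast horizon

*Classification:* 62G05, 60G25, 60G10

## 1. INTRODUCTION

Suppose that we observe $X_0,\dots,X_t$ from an unknown stationary process and want the conditional distribution of what comes next. Bailey [3] and Ryabko [20] showed that no estimator is almost surely consistent at all times for all ergodic processes. An **intermittent** scheme therefore gives estimates only at stopping times $\lambda_1<\lambda_2<\cdots$. For finitarily Markovian processes Morvai and Weiss [16] obtained stopping times of density at least $1-\epsilon$. In [17] they introduced the class FMEXPTAIL($R$), in which the look back time has an exponential tail. For $R<1/A$, where $A$ is the size of the alphabet, they reached density one with polynomial rates. Strengthening [15], they also proved that a scheme consistent on such a class must have $\lambda_{n+1}>\lambda_n+1$ infinitely often, with positive probability, for some process in the class.

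This leaves a wide range for the length of the silences. Density one only gives $\lambda_{n+1}-\lambda_n=o(\lambda_n)$, while the negative result does not exclude a scheme that never skips twice in a row. One might also hope to make the silences harmless, by issuing at time $\lambda_n$ a forecast for the whole block up to time $\lambda_{n+1}$. So we ask: *how long must a silence last, and can the forecast made before it be long enough to cover it?*

Both answers are governed by the number

$$\sigma=\frac{\ln(1/R)}{\ln(A/R)} .$$

The smallest possible exponent for the length of the silences is $1-\sigma$. The largest possible exponent for the length of a forecast is $\sigma$. Lengthening the forecasts by a power of $t$ lengthens the silences by the same power, so the forecasts cannot cover the silences. We prove this for every $0<R<1$ and every alphabet, together with the exact cost of a rate $t^{-\delta}$. No mixing or positivity assumption is made.

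The closest quantitative results concern a single step at a fixed time. Han, Jana and Wu [7] and Han, Jiang and Wu [8] found minimax prediction risks for Markov, hidden Markov and renewal processes without mixing assumptions. Oliveira [19] and Belloni and Oliveira [4] estimated transition probabilities adaptively by comparing confidence regions along suffixes. Our one-step estimator uses that idea, which goes back to Lepskii [11]. For long blocks, Marton and Shields [13] showed that empirical block distributions of weak Bernoulli processes are consistent in variation distance up to logarithmic length. The lower bounds in [7, 8] use rarely entered states and cycles with unknown emission probabilities, and so do ours. The new difficulty is that the scheme chooses its own times, so every instant of a long interval has to be hard.

Sections 2 and 3 contain the definitions and the main theorem. Section 4 attains the optimal exponents at deterministic times. Section 5 shows that for $R\le1/A$ consistent forecasts of the maximal length can be given with density one. Sections 6 and 7 prove that no stopping times give better exponents. Two auxiliary lemmas are in the Appendix.

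## 2. THE CLASS OF PROCESSES

Throughout, $\{X_t\}_{t\in\mathbb Z}$ is stationary and ergodic with values in $\mathcal X=\{0,\dots,A-1\}$, $A\ge2$. We write $X_i^j=(X_i,\dots,X_j)$. The probability of a word $w$ is $p(w)$, and $p(\cdot|w)$ is the distribution of the letter that follows it.

**Definition 2.1.** A word $w$ with $p(w)>0$ is a **memory word** if $p(\cdot|zw)=p(\cdot|w)$ whenever $p(zw)>0$. The **look back time** $\tau_t$ is the least $k\ge1$ for which $X_{t-k+1}^t$ is a memory word.

In [17] the value $k=0$ is allowed, which makes a difference only for independent processes. If $w$ is a memory word and $p(zw)>0$, then $zw$ is a memory word too.

**Definition 2.2** ([17]). Let $0<R<1$. The process belongs to FMEXPTAIL($R$) if there is a $\rho\in(0,R)$ such that $P(\tau_0>k)\le\rho^k$ for all large $k$.

The number $\sigma\in(0,1)$ is characterized by $A^\sigma R^{1-\sigma}=1$.

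For distributions on a finite set put

$$\|p-q\|=\tfrac12\sum_x|p(x)-q(x)|,\qquad h(p,q)^2=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2 .$$

With KL denoting relative entropy, we have $\|p-q\|\le h$, $h^2\le\min\{2,\mathrm{KL}\}$ and $2\|p-q\|^2\le \mathrm{KL}$. Also, KL is at most the $\chi^2$ divergence.

We use two standard deviation bounds. First, the empirical distribution $\hat p$ of $N$ independent letters with distribution $p$ satisfies

$$P\big(N\,\mathrm{KL}(\hat p\,\|\,p)>x\big)\le (N+1)^Ae^{-x},\tag{1}$$

cf. Theorem 11.2.1 in [6]. Second, if a function of $N$ independent variables changes by at most $l$ when one variable is changed, then it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(Nl^2)}$. This is due to Hoeffding [9] for sums; for the general case cf. McDiarmid [14].

The letters $c,C$ denote positive constants which may change from line to line.

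## 3. SCHEMES, GAPS AND HORIZONS

Let $P_{t,m}$ be the conditional distribution of $X_{t+1}^{t+m}$ given $X_0^t$.

**Definition 3.1.** Let $\kappa\ge0$ and $m_t=\lceil t^\kappa\rceil$. A scheme with **horizon exponent** $\kappa$ consists of stopping times $\lambda_1<\lambda_2<\cdots$ and estimates $Q_t$. Each $Q_t$ is a distribution on $\mathcal X^{m_t}$ computed from $X_0^t$, and it is announced only if $t$ is one of the $\lambda_n$. The stopping times must be almost surely finite for every process in FMEXPTAIL($R$). Put

$$\Delta_t=\|Q_t-P_{t,m_t}\| .$$

The scheme has **accuracy** $\delta$ if, for every process in the class, $\lambda_n^\delta\Delta_{\lambda_n}\to0$ almost surely. It has **gap exponent** $\gamma$ if, for every process in the class, $\lambda_{n+1}-\lambda_n\le\lambda_n^\gamma$ eventually almost surely.

Accuracy $0$ means consistency. The case $\kappa=0$ is the one-step problem of [17].

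**Theorem 3.2.** Let $0<R<1$, $0<\gamma<1$ and $0\le\delta<1/2$.

(i) A one-step scheme with gap exponent $\gamma$ and accuracy $\delta$ exists if and only if

$$1-\gamma+2\sigma\delta\le\sigma.\tag{2}$$

(ii) Let $\kappa>0$. A scheme with horizon exponent $\kappa$, gap exponent $\gamma$ and accuracy $\delta$ exists if and only if

$$1-\gamma+\kappa+\max\{1,2\sigma\}\,\delta\le\sigma.\tag{3}$$

(iii) Let $\kappa>0$. With no restriction on the gaps, a scheme with horizon exponent $\kappa$ and accuracy $\delta$ exists if and only if (3) holds with $\gamma=1$.

Sufficiency is Theorem 4.2. Necessity follows from Theorems 6.1 and 7.1.

**Example 3.3.** For two letters and $R=1/2$ we have $\sigma=1/2$. Consistent one-step estimation is possible with silences of length $\sqrt t$, and with no smaller power of $t$. Consistent forecasts of $\sqrt t$ outputs are possible. Forecasts of $t^{1/2+\epsilon}$ outputs are impossible, however rarely they are made.

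As $\kappa\downarrow0$, condition (3) turns into (2) when $R\le1/A$. When $R>1/A$ and $\delta>0$ it does not, so the optimal gap exponent jumps as soon as the horizon grows polynomially.

## 4. ESTIMATING AT DETERMINISTIC TIMES

Fix $t$. For $1\le k\le t+1$ let $N_k$ be the number of indices $i\in[k-1,t-1]$ with $X_{i-k+1}^i=X_{t-k+1}^t$. Let $\hat p_k$ be the empirical distribution of the corresponding letters $X_{i+1}$. Put $\Lambda_t=(A+4)\ln(t+2)$ and

$$\mathcal Q_k=\{q:\ N_k\,h(q,\hat p_k)^2\le\Lambda_t\}.$$

If $N_k=0$, as happens for $k=t+1$, then $\mathcal Q_k$ consists of all distributions on $\mathcal X$. Take the least $k$ for which $\mathcal Q_k\cap\dots\cap\mathcal Q_{t+1}$ is not empty, and let $\hat p(\cdot|X_0^t)$ be any element of this intersection. Define

$$\hat P_{t,m}(y_1^m)=\prod_{i=1}^m\hat p\big(y_i\,\big|\,X_0^t\,y_1^{i-1}\big).$$

This estimator does not depend on $R$, $\gamma$ or $\delta$.

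**Lemma 4.1.** For every process in FMEXPTAIL($R$) there are $s\in(\sigma,1)$ and $C$ such that, for all $t\ge2$ and $m\ge1$,

$$E\,h(\hat P_{t,1},P_{t,1})^{2s}\le C\Big(\frac{\ln t}{t}\Big)^s,\tag{4}$$

$$E\,\|\hat P_{t,m}-P_{t,m}\|^{\max\{1,2s\}}\le Cm\Big(\frac{\ln t}{t}\Big)^s.\tag{5}$$

*Proof.* Choose $s\in(\sigma,1)$ with $A^s\rho^{1-s}<1$. Let $\mathcal C$ be the set of possible values of $X_{-\tau_0+1}^0$. By Hölder's inequality,

$$\sum_{w\in\mathcal C}p(w)^{1-s}\le\sum_{k\ge1}A^{ks}P(\tau_0=k)^{1-s}<\infty.\tag{6}$$

Let $w$ be a nonempty memory word. The letters following its successive occurrences in $X_0^\infty$ are independent with distribution $p(\cdot|w)$. They are also independent of the time of its first occurrence. Call $w$ *misleading* if, for some $N\le t$, the empirical distribution $\hat p$ of the first $N$ of these letters has $Nh(\hat p,p(\cdot|w))^2>\Lambda_t$. By (1) this has probability at most $(t+2)^{-3}$. At most $(t+2)^2$ different words occur in $X_0^t$, so

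$$P(\text{a misleading word occurs in }X_0^t)\le (t+2)^{-3}\sum_wP(w\text{ occurs in }X_0^t)\le\frac1t .$$

Suppose that no misleading word occurs and that $\tau_t\le t/2$. Then $P_{t,1}\in\mathcal Q_k$ for every $k\ge\tau_t$. Hence both $P_{t,1}$ and $\hat P_{t,1}$ lie in $\mathcal Q_{\tau_t}$, and

$$h(\hat P_{t,1},P_{t,1})^2\le\min\Big\{2,\frac{4\Lambda_t}{N_{\tau_t}}\Big\}\le\frac{8\Lambda_t}{N_{\tau_t}+1}.\tag{7}$$

Now fix $w\in\mathcal C$ of length $k\le t/2$ and put $M=t-k+2\ge t/2$. Consider the times at which $w$ ends, having ended at most $x-1$ times during the preceding $M-1$ instants. Any $M$ consecutive instants contain at most $x$ such times. By stationarity,

$$P(X_{t-k+1}^t=w,\ N_k+1\le x)\le\min\{p(w),x/M\}\qquad(x>0).$$

Therefore

$$E\big[(N_k+1)^{-s};\,X_{t-k+1}^t=w\big]\le\int_0^\infty sx^{-s-1}\min\{p(w),x/M\}\,dx=\frac{p(w)^{1-s}}{(1-s)M^s}.$$

Sum over $w$ and use (6) and (7). The excluded events have probability $O(1/t)$, so (4) follows.

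For (5), put $S=\sum_{i=0}^{m-1}h(\hat P_{t+i,1},P_{t+i,1})^2$. Lemma 8.1, applied conditionally, gives

$$\|\hat P_{t,m}-P_{t,m}\|\le72\,E\big(\min\{1,\sqrt S\}\,\big|\,X_0^t\big).$$

By Jensen's inequality the left side of (5) is at most $72^2\,ES^s$. Since $x\mapsto x^s$ is subadditive, (5) follows from (4). □

**Theorem 4.2.** Let $0<\gamma\le1$ and $0\le\delta<1/2$. Assume that $\kappa=0$ and (2) holds, or that $\kappa>0$ and (3) holds. Then the scheme

$$\lambda_1=2,\qquad\lambda_{n+1}=\lambda_n+\lfloor\lambda_n^\gamma\rfloor,\qquad Q_t=\hat P_{t,m_t}$$

has gap exponent $\gamma$ and accuracy $\delta$.

*Proof.* Take $s$ from Lemma 4.1. Put $r=2s$ if $\kappa=0$, and $r=\max\{1,2s\}$ otherwise. Since $\delta<1/2$, the quantity $s-r\delta$ is strictly increasing in $s$. As $s>\sigma$, the assumption gives $1-\gamma+\kappa+r\delta-s<0$. There are $O(2^{i(1-\gamma)})$ of the $\lambda_n$ in $[2^i,2^{i+1})$. By (4) or (5),

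$$\sum_nE\big(\lambda_n^\delta\Delta_{\lambda_n}\big)^r\le C\sum_i i^s\,2^{i(1-\gamma+\kappa+r\delta-s)}<\infty .$$

Thus $\lambda_n^\delta\Delta_{\lambda_n}\to0$ almost surely. □

## 5. ESTIMATING LONG BLOCKS WITH DENSITY ONE

It was pointed out in [17] that a memory word need not determine the distribution of the whole future. With exponential tails most long words nearly determine it, and this allows old forecasts to be used again.

For a word $w$ of length $j$ with $p(w)>0$, let $p_m(\cdot|w)$ be the distribution of the $m$ letters that follow it. Put

$$\phi(w)=P\big(\tau_i>j+i\text{ for some }i\ge0\ \big|\ X_{-j+1}^0=w\big).$$

**Lemma 5.1.** For a process in FMEXPTAIL($R$) we have $E\phi(X_{-j+1}^0)\le C\rho^j$. If $t\ge j-1$, then almost surely on the event $X_{t-j+1}^t=w$,

$$\|P_{t,m}-p_m(\cdot|w)\|\le\phi(w)\qquad\text{for every }m.$$

*Proof.* The first claim is the union bound. For the second, consider those $y_1^m$ for which $w,wy_1,\dots,wy_1^{m-1}$ are all memory words. Both distributions give such a string the probability $\prod_ip(y_i|wy_1^{i-1})$. Under $p_m(\cdot|w)$ these strings have total probability at least $1-\phi(w)$. □

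**Theorem 5.2.** Let $R\le1/A$ and $0\le\kappa\le\sigma$. There is a consistent scheme with horizon exponent $\kappa$ and gap exponent $1-\sigma+\kappa$ such that $\lambda_n/n\to1$.

*Proof.* For $i\ge1$ let $I_i=[2^i,2^{i+1})$, and put

$$j=\lfloor\sqrt i\rfloor,\qquad J=\lceil2^iA^{-j}/i\rceil,\qquad m=m_{2^{i+1}}.$$

At time $t\in I_i$ list the forecasts $\hat P_{t',m}$ for all $t'\in I_i$, $t'\le t$, at which the word $w=X_{t-j+1}^t$ ends. If the list has fewer than $J$ entries, skip $t$. Otherwise choose an entry which is the centre of a smallest ball containing more than half of the entries, and announce its marginal on the first $m_t$ coordinates. This is the median device of Nemirovsky and Yudin [18].

At most $A^j(J-1)\le2^i/i$ times in $I_i$ are skipped. Hence the density is one.

Fix $\epsilon>0$. Call $t'\in I_i$ *bad* if $\|\hat P_{t',m}-P_{t',m}\|>\epsilon$ or $\phi(X_{t'-j+1}^{t'})>\epsilon$. By (5) and Lemma 5.1, this has probability at most $C(2^{-ci}+\rho^j)$. The probability that $I_i$ contains $J/2$ or more bad times is therefore at most

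$$Ci\big(A^j2^{-ci}+(A\rho)^j\big).$$

This is summable in $i$, because $A\rho<1$.

So, eventually almost surely, more than half of each list used comes from times that are not bad. Then $\phi(w)\le\epsilon$, and these entries lie within $2\epsilon$ of $p_m(\cdot|w)$. The chosen ball has radius at most $4\epsilon$ and contains one of them. Its centre is thus within $7\epsilon$ of $P_{t,m}$, which proves consistency.

Finally, add the deterministic times of Theorem 4.2 with $\gamma=1-\sigma+\kappa$, and use $\hat P_{t,m_t}$ at those times. □

## 6. THE NECESSITY OF LONG GAPS

We need a process with long stretches in which no instant is safe. A deterministic marker would give the scheme a safe instant, so every symbol of such a stretch will be exposed to noise. An error correcting code keeps the look back time short in spite of the noise. Sequences whose windows reveal their position despite errors are known in coding theory, cf. [5]. The use of an encoded countable chain as a counterexample is due to Ryabko [20].

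**Theorem 6.1.** Let $0<\gamma<1$, $0\le\delta<1/2$ and $1-\gamma>\sigma(1-2\delta)$. Then no one-step scheme has both gap exponent $\gamma$ and accuracy $\delta$.

*Proof.* Suppose that there is such a scheme.

**Step 1. Parameters.** Choose $s\in(\sigma,1)$ and $\epsilon>0$ so that

$$\zeta:=1-\gamma-4\epsilon\ge s(1-2\delta+3\epsilon).$$

If $\delta>0$, require also $\epsilon<\delta$. Put $a=s/(1-s)$ and fix an integer $D\ge1/\epsilon$. Take the integers $b,B$ and the code of Lemma 8.2. For even $k$ put

$$T=B^{ak/\zeta},\qquad G=T^{\gamma+4\epsilon},\qquad H=\lfloor T^{\gamma+3\epsilon}\rfloor,\qquad\nu=G^{-1/D}.$$

We attach the index $k$ to these quantities when needed. Since $1+1/a=1/s$,

$$\frac GT=B^{-ak},\qquad\nu\ge T^{-\epsilon},\qquad\frac H{B^k}\le T^{1-\zeta/s}\le T^{2\delta-3\epsilon}.\tag{8}$$

We use only even $k\ge k_0$, with $k_0$ so large that $\sum_k1/T_k<1$ and every $\nu_k\le1/4$.

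**Step 2. A family of processes.** Call one code word the *rest word*. Let $2B$ others stand for the pairs in $\{1,\dots,B\}\times\{0,1\}$.

Define a periodic sequence $V_k$ of such pairs. Its first coordinates form a de Bruijn sequence of order $k$: the period is $B^k$, and every word of length $k$ appears once per period, cf. [1]. Its second coordinate is $1$ exactly at the multiples of $k/2$. Any $k$ consecutive terms contain two such ones. Hence these terms occur in no other $V_l$, and they determine their position modulo $\ell_k=\operatorname{lcm}(B^k,k/2)$.

Fix numbers $f_{k,i}\in[\nu_k,1/2]$, where $i$ is read modulo $b\ell_k$. A *run of level $k$* transmits the code words of $V_k$ in order, each forming a block of $b$ symbols. The $i$th symbol of the run is *flipped*, that is, increased by $1$ modulo $A$, according to an independent coin of probability $f_{k,i}$. As soon as one block has received $D$ flips, the remainder of that block is sent intact and the run ends. Each block ends the run with probability at least $\nu_k^D$. So a run has at most $G_k$ blocks on average.

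A *cycle* is one intact rest word followed by at most one run. The run has level $k$ with probability $1/T_k$, and with the remaining probability there is no run. By (8) the mean length of a cycle is bounded uniformly in $f$. Let $P_f$ be the stationary concatenation of independent cycles. It is a factor of a tower of finite mean height over an independent process, so it is ergodic.

**Step 3. The look back time.** Consider the last block completed by time $t$. If it is a rest word, look back to its beginning. If it belongs to a run of level $k$, look back over $k$ complete blocks, or to the beginning of the preceding rest word if that is nearer.

By Lemma 8.2, wherever the resulting word occurs, it has the same block boundaries and its complete blocks carry the same code words. Either it begins with a rest word, where the process starts afresh, or it determines the level, the position modulo $b\ell_k$ and the recent flips. In both cases it is a memory word.

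The fraction of blocks belonging to runs of level $k$ is at most $G_k/T_k$. Hence, for $l\ge2$,

$$P_f(\tau_0>bl)\le\sum_{k\ge l}B^{-ak}.$$

Since $B^{-a}<R^b$, every $P_f$ belongs to FMEXPTAIL($R$).

**Step 4. The first run of level $k$.** Choose the $f_{k,i}$ independently at random as follows.

- If $\delta=0$, let $f_{k,i}=1/2$ with probability $\nu_k$, and $f_{k,i}=\nu_k$ otherwise.
- If $\delta>0$, let $f_{k,i}$ be $\nu_k$ or $\nu_k+\eta_k$ with equal probabilities, where $\eta_k=T_k^{-\delta}\le\nu_k$.

Given $f$, condition $P_f$ on the event that a cycle begins at time $0$. Let $\mathbb P$ be the resulting joint law of $f$ and the process. The conditioning event has positive probability for every $f$, so the two assumed properties of the scheme hold $\mathbb P$-almost surely.

Fix a large $k$, and let $\theta$ be the time at which the first run of level $k$ begins. The union bound gives $\mathbb P(\theta<T/2)\le1/2$, and Wald's identity gives $\mathbb E\theta\le CT$.

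Toss in advance the coins for the first $H$ symbols of this run. If $\delta>0$, then given $f$ they are independent with probabilities at most $2\nu$. If $\delta=0$, then $H<B^k$ by (8), so they use distinct parameters. In that case they are independent under $\mathbb P$, again with probabilities at most $2\nu$. Thus in both cases the probability that these coins put $D$ flips into one block is at most

$$H\binom bD(2\nu)^D=O(H/G)=o(1).$$

Call $t$ a *trial* if

- $t$ is one of the $\lambda_n$;
- $T/2\le\theta\le kT$ and $\theta+kb\le t\le\theta+H-2$;
- no block of this run has received $D$ flips by time $t$.

By the assumption on the gaps, with probability tending to one any $\lceil(2kT)^\gamma\rceil$ consecutive instants in $[T/2,2kT]$ include some $\lambda_n$. Since $k=O(\ln T)$, it follows that

$$\mathbb P(\text{there are at least }T^{2\epsilon}\text{ trials})\ge\tfrac12-o(1).\tag{9}$$

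Let $\mathcal F_t$ be generated by $X_0^t$ and the levels of the runs begun by time $t$. It determines all flips up to time $t$, and whether $t$ is a trial. By Step 3, at a trial $P_{t,1}$ is the distribution of a known symbol flipped with probability $f_{k,i}$, where $i=t-\theta+2$.

**Step 5. The case $\delta=0$.** Enlarge $\mathcal F_t$ by the parameters used up to time $t$. At a trial the next parameter has never been used. Each of its two values therefore has conditional probability at least $\nu$, and the values differ by at least $1/4$. Hence at a trial

$$\mathbb P(\Delta_t\ge1/8\mid\mathcal F_t)\ge\nu,$$

and $\mathcal F_{t+1}$ determines whether $\Delta_t\ge1/8$. The probability that the first $\lceil T^{2\epsilon}\rceil$ trials exist and all have $\Delta_t<1/8$ is thus at most $(1-\nu)^{T^{2\epsilon}}\le e^{-T^\epsilon}$. By (9), some trial has $\Delta_t\ge1/8$ with probability at least $1/2-o(1)$.

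**Step 6. The case $\delta>0$.** At a trial, the posterior log odds of the two values of $f_{k,i}$ is the sum of the log likelihood ratios of the earlier coins with the same index. There are at most $H/B^k$ terms. Given $f$, they are independent and bounded in absolute value by $\eta/\nu$. Their means are relative entropies up to sign, so they are at most $2\eta^2/\nu\le(\eta/\nu)^2$ in absolute value. By (8),

$$\frac H{B^k}\Big(\frac\eta\nu\Big)^2\le T^{-\epsilon}.$$

Apply Hoeffding's inequality to the coins tossed in advance. For large $k$, outside an event of probability at most $2He^{-T^\epsilon/8}$, the sums belonging to all $i\le H$ lie in $[-1,1]$.

Consequently, with probability at least $1/2-o(1)$, a first trial $t$ exists and both values of its parameter have posterior probability at least $1/4$. For one of these values $\Delta_t\ge\eta/2$. Since $t\ge T/2$, some trial has $t^\delta\Delta_t\ge1/4$ with probability at least $1/8-o(1)$.

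In either case, Fatou's lemma applied as $k\to\infty$ gives

$$\mathbb P\Big(\limsup_n\lambda_n^\delta\Delta_{\lambda_n}\ge\tfrac18\Big)\ge\tfrac18 .$$

This contradicts the assumed accuracy. □

## 7. THE LIMIT OF THE HORIZON

A long forecast depends on many unknown parameters at once. Averaging over them as in Assouad [2], we obtain a lower bound that holds with probability one, simultaneously at all the relevant times.

**Theorem 7.1.** Let $\kappa>0$, $0<\gamma\le1$ and $0\le\delta<1/2$, and assume that (3) fails. For any estimates $Q_t$ there are a process in FMEXPTAIL($R$) and a constant $c>0$ such that the following holds almost surely.

(a) If $\gamma=1$, then $t^\delta\Delta_t\ge c$ for all large $t$.

(b) If $\gamma<1$, then for infinitely many $n$ we have $t^\delta\Delta_t\ge c$ for all $t\in[n,n+n^\gamma]$.

Stopping times with gap exponent $\gamma$ eventually meet every interval $[n,n+n^\gamma]$. So (b) gives necessity in Theorem 3.2(ii), and (a) gives it in Theorem 3.2(iii).

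*Proof.* We may assume $\kappa\le\gamma$. Indeed, (3) fails for $\kappa=\gamma$, and passing to marginals does not increase the error.

**Step 1. Parameters.** Put $u=\delta$ if $\sigma\ge1/2$, and $u=0$ otherwise. The failure of (3) says that $1-\gamma+\kappa+\delta-u>\sigma(1-2u)$. Choose $s\in(\sigma,1)$ and $\epsilon\in(0,\kappa)$ with

$$1-\gamma+\kappa+\delta-u-4\epsilon\ge s(1-2u).$$

If $\gamma<1$, require also $3\epsilon<1-\gamma$. Put $a=s/(1-s)$, and take $b,B$ and the code of Lemma 8.2 with $D=1$. Define $T=T_k$, $\eta=\eta_k$ and $\pi=\pi_k$ by

$$T^{1-2u}=B^{(1+a)k},\qquad\eta=T^{-u}/8,\qquad\pi=T^{u-\delta-\kappa+\epsilon}.$$

The ratio $T_k/T_{k-1}$ is a constant greater than $2$, and

$$T^{\gamma-1+2\epsilon}\pi\le B^{-ak}T^{-\epsilon}.\tag{10}$$

We use all integers $k\ge k_0$, with $k_0$ so large that each family of probabilities below has sum less than one.

**Step 2. A family of processes.** No noise is used now. Let the code words stand for $B$ address letters, two signs, two binary digits and two brackets. The *label* $\langle k\rangle$ is the binary expansion of $k$ between brackets.

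Fix $\xi_v\in\{-1,1\}$ for every word $v$ of address letters. A *probe of level $k$* is a uniformly random address $v$ of length $k$, followed by a sign which is $+$ with probability $\frac12+\eta_k\xi_v$. Different probes use independent randomness. A *cell* is a label followed by at most one probe.

- If $\gamma=1$, the cells are independent. Each has label $\langle0\rangle$ and contains a probe of level $k$ with probability $\pi_k$.
- If $\gamma<1$, the labels form a Markov chain. It moves from $0$ to $k$ with probability $T_k^{\epsilon-1}$ and from $k$ to $0$ with probability $T_k^{-\gamma-\epsilon}$. Otherwise it stays where it is. Given the labels, each cell with label $k\ne0$ independently contains a probe of level $k$ with probability $\pi_k$. There are no other probes.

In the second case the label $k$ has stationary probability at most $T_k^{\gamma-1+2\epsilon}\le T_k^{-\epsilon}$. So in both cases (10) gives

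$$P(\text{a given cell contains a probe of level }k)\le B^{-ak}T_k^{-\epsilon}.\tag{11}$$

The length of a cell has an exponential tail. The stationary concatenation $P_\xi$ of the cells therefore exists and is ergodic.

By Lemma 8.2 and the Markov property, the word reaching back to the beginning of the last complete label is a memory word. It lies within one cell and the following label. If that cell has a probe of level $k$, the two together take $k+O(\ln k)$ blocks. If it has no probe, they take $O(\ln(k+2))$ blocks, where $k$ is the larger of the two labels. Weighting these possibilities by their lengths, we get

$$P_\xi(\tau_0>bl)\le B^{-al+o(l)}.$$

Hence $P_\xi$ belongs to FMEXPTAIL($R$).

Now let the $\xi_v$ be independent fair signs. By Fubini's theorem it is enough to prove (a) and (b) almost surely under the joint law.

**Step 3. A good forecast would reveal the signs.** Let $\beta_{t,k}$ be the conditional probability under $P_\xi$, given $X_0^t$, that a probe of level $k$ lies within $[t+1,t+m_t]$. Let $E_v^\pm$ be the event that there is such a probe and that the first one has address $v$ and sign $\pm$. For $t\ge b$ and given $X_0^t$, these are disjoint sets of continuations, described without reference to $\xi$. Moreover,

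$$P_{t,m_t}(E_v^+)-P_{t,m_t}(E_v^-)=2\eta\,\xi_v\,\beta_{t,k}B^{-k}.$$

Guess that $\xi_v$ is the sign of $Q_t(E_v^+)-Q_t(E_v^-)$, taking $+1$ in case of a tie. If $W_{t,k}$ of the $B^k$ guesses are wrong, then

$$\Delta_t\ge\eta\,\beta_{t,k}B^{-k}W_{t,k}.\tag{12}$$

**Step 4. Many guesses are wrong.** Call the two-sided process with its signs erased the *skeleton*. It is independent of $\xi$. Let $\mathcal G$ be generated by the skeleton and by the signs whose blocks meet $[0,T]$. All guesses made at times $t\le T$ are $\mathcal G$-measurable.

By (11), the expected number of these signs at level $k$ is at most

$$CT^{1-\epsilon}B^{-ak}=CT^{2u-\epsilon}B^k.$$

So, except with probability $O(T^{-\epsilon})$, at least $B^k/2$ addresses of length $k$ have at most $T^{2u}$ such signs each. Fix a skeleton with this property.

For such an address $v$, compare the two possible distributions of its signs. Their relative entropy is at most $32\eta^2T^{2u}=1/2$, so their variation distance is at most $1/2$. The smaller of the two posterior probabilities of $\xi_v$ given $\mathcal G$ therefore has mean at least $1/4$. Given the skeleton, these variables are independent for different $v$. By Hoeffding's inequality their sum is at least $B^k/16$, except with probability at most $2e^{-cB^k}$.

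Given $\mathcal G$, the $\xi_v$ are independent. When the above sum is at least $B^k/16$, a second application of Hoeffding's inequality gives $W_{t,k}\ge B^k/32$ for each fixed $t\le T$, except with probability at most $2e^{-cB^k}$. Sum over $t$ and $k$. The Borel–Cantelli lemma and (12) show that almost surely, for all large $k$,

$$\Delta_t\ge\eta_k\beta_{t,k}/32\qquad\text{for all }t\in[T_{k-1},T_k].\tag{13}$$

**Step 5. A probe is likely enough.** Let $t\in[T_{k-1},T_k]$ and $N=\lceil T^{\kappa-\epsilon}\rceil$. Let $F_t$ be the event that some cell meeting $[t,t+m_t]$ is longer than $t^{\epsilon/2}$. Its probability decays faster than any power of $t$. By Markov's inequality and the Borel–Cantelli lemma, $P_\xi(F_t|X_0^t)\le1/t$ eventually almost surely. For large $t$, outside $F_t$ the first $N+1$ cells beginning after $t$ end by time $t+m_t$. Note also that

$$1-(1-\pi)^N\ge\tfrac12\min\{1,N\pi\}\ge\tfrac12T^{u-\delta}.\tag{14}$$

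If $\gamma=1$, the cells beginning after $t$ are independent of $X_0^t$. So eventually

$$\beta_{t,k}\ge\tfrac12T^{u-\delta}-1/t\ge\tfrac18T^{u-\delta}.$$

By (13), $\Delta_t\ge cT^{-\delta}$. The intervals $[T_{k-1},T_k]$ cover all large times, and $T_k/T_{k-1}$ is constant. This proves (a).

Let $\gamma<1$. Call $t$ *exposed* if the last label completed by time $t$ lies in $[0,t]$ and equals $\langle k\rangle$, and the next label is also $\langle k\rangle$. At an exposed time, the part of the next label already seen agrees with $\langle k\rangle$. By Bayes' rule, the conditional probability given $X_0^t$ that this label is $\langle k\rangle$ is at least its prior value $1-T^{-\gamma-\epsilon}$. Since $\kappa\le\gamma$, the $N$ labels after it are then all $\langle k\rangle$ with probability $1-o(1)$. Together with (14) this gives, eventually,

$$\beta_{t,k}\ge\tfrac14T^{u-\delta}-1/t\ge\tfrac18T^{u-\delta}.$$

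So, for all large $k$, we have $t^\delta\Delta_t\ge c$ at every exposed $t\in[T/2,T]$.

It remains to find long intervals of exposed times. By the ergodic theorem, with probability tending to one at least $cT$ labels $\langle0\rangle$ begin in $[T/2,2T/3]$. Among the first $\lceil cT\rceil$ labels $\langle0\rangle$ from time $T/2$ on, one is followed by $\langle k\rangle$ with probability at least $1-e^{-cT^\epsilon}$. The first stay at $k$ started in this way lasts for more than $3T^\gamma$ cells with probability $1-o(1)$. Thus, with probability tending to one, $[T/2,T]$ contains an interval $[n,n+T^\gamma]$ of exposed times. Almost surely this happens for infinitely many $k$, which proves (b). □

## 8. APPENDIX

The first lemma is a variant of the classical bounds for variation distance in terms of the Hellinger process, cf. Chapter V of Jacod and Shiryaev [10].

**Lemma 8.1.** Let $P,Q$ be distributions on $\mathcal X^m$, given by their successive conditional distributions, and let $Y_1^m$ have distribution $P$. Put $h_i=h\big(P(\cdot|Y_1^{i-1}),Q(\cdot|Y_1^{i-1})\big)$ and $S=\sum_ih_i^2$. Then

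$$\|P-Q\|\le72\,E\min\{1,\sqrt S\}.$$

*Proof.* Put

$$d_i=\sqrt{\frac{Q(Y_i|Y_1^{i-1})}{P(Y_i|Y_1^{i-1})}}-1,\qquad Z=\prod_i(1+d_i).$$

Then $E(d_i|Y_1^{i-1})=-h_i^2/2$ and $E(d_i^2|Y_1^{i-1})\le h_i^2$. Also $\|P-Q\|=E(1-Z^2)^+\le2E(1-Z)^+$. We have

$$1-Z\le\Big|\sum_id_i\Big|+4\sum_id_i^2 .$$

This is trivial if some $d_i<-1/2$. Otherwise it follows from $1-Z\le-\ln Z$ and $\ln(1+d)\ge d-d^2$.

Fix $0<x\le1$. Let $\chi_i$ be the indicator of $h_1^2+\dots+h_i^2\le x^2$, which is a function of $Y_1^{i-1}$. Put

$$U=\sum_i\chi_i(d_i+h_i^2/2),\qquad V=\sum_i\chi_id_i^2.$$

Since $U$ is a sum of martingale differences, $EU^2\le E\min\{S,x^2\}$. The same bound holds for $EV$. If $S\le x^2$, $|U|\le x$ and $V\le x^2$, then $1-Z\le6x$. Hence

$$P(1-Z>6x)\le3E\min\{S/x^2,1\}.$$

Integration over $0<x\le1$ gives $E(1-Z)^+\le36E\min\{1,\sqrt S\}$. □

The second lemma uses Levenshtein's method [12] of synchronization by fixed symbols.

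**Lemma 8.2.** Let $a>\sigma/(1-\sigma)$ and let $D\ge1$ be an integer. There are integers $b\ge D$ and $B\ge2$ with $B^{-a}<R^b$, and $2B+6$ code words in $\mathcal X^b$, with the following property. If a two-sided concatenation of code words is altered in at most $D$ places per block, then any $b$ consecutive symbols determine the block boundaries, and each altered block determines its code word.

*Proof.* We have $R=A^{-\sigma/(1-\sigma)}$. Choose $\epsilon>0$ with $(1-2\epsilon)a>\sigma/(1-\sigma)$, and put $B=\lceil A^{(1-2\epsilon)b}\rceil$. Then $B^{-a}<R^b$.

Assign each residue modulo $b$ independently to a set $Z_0$ with probability $\epsilon/4$, to a set $Z_1$ with probability $\epsilon/4$, and otherwise to neither. For a residue $j\ne0$, the number of $z\in Z_0$ with $z+j\in Z_1$ has mean $\epsilon^2b/16$. It changes by at most $2$ when one residue is reassigned. By McDiarmid's inequality, for large $b$ there is an assignment for which $|Z_0\cup Z_1|\le\epsilon b$ and all these numbers exceed $4D$.

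Consider the words that equal $0$ on $Z_0$ and $1$ on $Z_1$. Select among them a maximal set with pairwise Hamming distances greater than $2D$. It has at least $A^{(1-\epsilon)b}/(Ab)^{2D}$ elements, which exceeds $2B+6$ for large $b$. An altered block clearly determines its code word.

Two unaltered windows of length $b$ with different block boundaries disagree in more than $4D$ places. A window of length $b$ contains at most $2D$ alterations. Hence an altered window is compatible with only one position of the boundaries. □

## REFERENCES

[1] T. van Aardenne-Ehrenfest and N. G. de Bruijn: Circuits and trees in oriented linear graphs. Simon Stevin *28* (1951), 203–217.

[2] P. Assouad: Deux remarques sur l'estimation. C. R. Acad. Sci. Paris Sér. I *296* (1983), 1021–1024.

[3] D. H. Bailey: Sequential Schemes for Classifying and Predicting Ergodic Processes. Ph.D. Thesis, Stanford University, 1976.

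[4] A. Belloni and R. I. Oliveira: Approximate group context tree. Ann. Statist. *45* (2017). arXiv:1107.0312

[5] R. Berkowitz and S. Kopparty: Robust positioning patterns. In: Proc. 27th ACM–SIAM Symposium on Discrete Algorithms, 2016.

[6] T. M. Cover and J. A. Thomas: Elements of Information Theory. Second edition. Wiley, 2006.

[7] Y. Han, S. Jana, and Y. Wu: Optimal prediction of Markov chains with and without spectral gap. IEEE Trans. Inform. Theory *69* (2023). arXiv:2106.13947

[8] Y. Han, T. Jiang, and Y. Wu: Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

[9] W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. *58* (1963), 13–30.

[10] J. Jacod and A. N. Shiryaev: Limit Theorems for Stochastic Processes. Second edition. Springer, 2003.

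[11] O. V. Lepskii: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. *35* (1990), 454–466.

[12] V. I. Levenshtein: One method of constructing quasilinear codes providing synchronization in the presence of errors. Problems Inform. Trans. *7* (1971), 215–222.

[13] K. Marton and P. C. Shields: Entropy and the consistent estimation of joint distributions. Ann. Probab. *22* (1994), 960–977.

[14] C. McDiarmid: On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[15] G. Morvai and B. Weiss: Limitations on intermittent forecasting. Statist. Probab. Lett. *72* (2005), 285–290.

[16] G. Morvai and B. Weiss: On estimating the memory for finitarily Markovian processes. Ann. Inst. H. Poincaré Probab. Statist. *43* (2007), 15–30.

[17] G. Morvai and B. Weiss: Intermittent estimation for finite alphabet finitarily Markovian processes with exponential tails. Kybernetika *57* (2021), 628–646.

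[18] A. S. Nemirovsky and D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[19] R. I. Oliveira: Stochastic processes with random contexts: a characterization, and adaptive estimators for the transition probabilities. IEEE Trans. Inform. Theory *61* (2015). arXiv:1309.2819

[20] B. Ya. Ryabko: Prediction of random sequences and universal coding. Problems Inform. Trans. *24* (1988), 87–96.
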